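# Generator Samples Cost Extra Dimensions: Sharp Rates for Lipschitz $f$-GANs and Wasserstein Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Husain, Nock and Williamson showed that the $f$-GAN with Lipschitz discriminators is dual to the Wasserstein Autoencoder (WAE), and deduced generalization bounds at essentially the Wasserstein rate $n^{-1/d}$. When the generator is sampled as well as the data, their bound covers only total variation. We determine how far it extends. For convex $f$ with finite slope at infinity and regularization weights below an explicit threshold, we find the exact minimax rate for training a discriminator from $n$ generator samples in dimension $d\ge3$. It is $n^{-1/(d+1)}$ for the original GAN divergence and $n^{-1/(d+2)}$ for squared Hellinger. It equals $n^{-1/d}$ only when $f$ is eventually affine, as total variation is. Up to a logarithm, the same lower bound holds for estimating the GAN or WAE objective and for choosing between two generators. The one-sided inequality of Husain et al. has a different boundary. It holds with no dimension term for the original GAN and Hellinger divergences, and it can fail for every $\alpha$-divergence with $1/2<\alpha<1$.

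## 1 Introduction

An implicit generative model is a distribution $Q=G\#P_Z$ obtained by passing latent noise through a generator $G$. It is compared with a data distribution $P$ through samples from both. Adversarial methods make the comparison with a discriminator, and autoencoders make it with an encoder. Husain et al. (2019) connected the two. For a metric cost, a convex function $f$ and a weight $\lambda>0$,

$$\operatorname{GAN}(P,Q):=\sup_{h\ 1\text{-Lipschitz}}\big\{\mathbb E_P[h]-\mathbb E_Q[(\lambda f)^\star(h)]\big\}\le \operatorname{WAE}(P,G),\tag{1}$$

with equality when $G$ is invertible.

They used this link to prove two generalization bounds. The first allows any $f$ but keeps the exact distribution $Q$. The second replaces both distributions by $n$ samples. For invertible $G$ on a bounded space, it says that with probability $1-\delta$,

$$\operatorname{GAN}(P,Q)\le \operatorname{GAN}(\hat P_n,\hat Q_n)+O\Big(n^{-1/s_X}+n^{-1/s_G}+\sqrt{\log(1/\delta)/n}\Big).\tag{2}$$

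Here $s_X$ and $s_G$ exceed the upper Wasserstein dimensions of $P$ and $Q$. On $[0,1]^d$, any numbers above $\max\{d,2\}$ will do. They prove (2) only for $f(r)=|r-1|$.

We ask whether this restriction is necessary, both for (2) and for the reverse inequality, which is needed to estimate the objective. Since $\operatorname{GAN}$ never exceeds the Wasserstein distance, one might expect the rate $n^{-1/d}$ for every $f$. This is false. For the original GAN divergence with $\lambda=1$ on the unit cube, $d\ge3$, training a discriminator to accuracy $\varepsilon$ takes

$$O(\varepsilon^{-d})\ \text{data samples, but}\ \ \Theta(\varepsilon^{-(d+1)})\ \text{generator samples.}$$

Our contributions are as follows.

▷ (Theorem 1) Lower bounds for every procedure that sees the generator through samples. They hold for invertible generators, so they concern both sides of (1).

▷ (Theorem 2) A matching upper bound, which requires only one of $P$ and $Q$ to be $d$-dimensional.

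▷ (Theorem 3) A fixed pair of smooth densities that exhibits the extra dimensions. For this pair, the empirical objective in (2) converges at most logarithmically fast.

▷ (Theorem 4) A necessary and sufficient condition for (2) to hold with no dimension terms, and counterexamples to (2) for $\alpha$-divergences with $1/2<\alpha<1$.

## 2 Preliminaries

### 2.1 Notation

Let $(\mathcal X,c)$ be a Polish metric space of diameter at most $1$. Other bounded spaces reduce to this case by rescaling $c$ and $\lambda$ together. The cube $[0,1]^d$ always carries the sup-norm metric.

We write $\mathcal H_c$ for the $1$-Lipschitz functions, $Ph=\int h\,dP$, and $W(P,Q)=\sup_{h\in\mathcal H_c}(P-Q)h$. The number of balls of radius $\eta$ needed to cover $S$ is $N_\eta(S)$. The empirical measures $\hat P_m$ and $\hat Q_n$ come from independent i.i.d. samples. Derivatives of convex functions are left derivatives unless marked with $+$.

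### 2.2 Background

Let $f$ be convex and lower semicontinuous on $[0,\infty)$ and finite on $(0,\infty)$, with $f(1)=0$. Set $D_f(R,Q)=Qf(dR/dQ)$ if $R\ll Q$, and $+\infty$ otherwise. Adding a multiple of $r-1$ to $f$ only translates the discriminators and changes no objective value. We therefore normalize $f'(1)=0$ and put

$$F=\lambda f,\qquad \varphi(t)=\sup_{r\ge0}\{rt-F(r)\},\qquad b=\lim_{r\to\infty}F'(r)\in[0,\infty].$$

The conjugate $\varphi$ is convex and nondecreasing, with $\varphi(t)\ge t$, $\varphi(0)=0$ and $\varphi=+\infty$ on $(b,\infty)$. For $r>0$,

$$\varphi(F'(r))=rF'(r)-F(r),\qquad \varphi(t)\ge\varphi(F'(r))+r\,(t-F'(r)).\tag{3}$$

In particular, $\varphi$ is $r$-Lipschitz on $(-\infty,F'(r)]$.

We use the Chernoff, Hoeffding and Bernstein inequalities (Boucheron et al., 2013). The last implies that if $\xi_1,\dots,\xi_k$ satisfy $|\xi_i|\le B$ and $Q\xi_i^2\le\sigma^2$, then

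$$\mathbb E\max_i|(\hat Q_n-Q)\xi_i|\le C\Big(\sigma\sqrt{\log(2k)/n}+B\log(2k)/n\Big).\tag{4}$$

We also use the inequality of von Bahr and Esseen (1965). For independent centred variables $X_i$ and $1\le p\le2$,

$$\mathbb E\Big|\sum_iX_i\Big|^p\le2\sum_i\mathbb E|X_i|^p.\tag{5}$$

### 2.3 Generative Models

**Definition 1 ($f$-GAN and WAE).** Let $J_{P,Q}(h)=Ph-Q\varphi(h)$, so that $\operatorname{GAN}(P,Q)=\sup_{h\in\mathcal H_c}J_{P,Q}(h)$. With $E$ ranging over stochastic encoders, let

$$\operatorname{WAE}(P,G)=\inf_E\Big\{\int\mathbb E_{z\sim E(x)}\,c(x,G(z))\,dP(x)+\lambda D_f(E\#P,P_Z)\Big\}.$$

Let $\mathcal S$ be the set of distributions on $[0,1]^d$ with a positive smooth density. By the Knothe–Rosenblatt construction, each $Q\in\mathcal S$ is the image of the uniform prior under an invertible $G$. The two objectives therefore agree on $\mathcal S$. We use (1) only for this interpretation, and no proof depends on it.

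## 3 Related Work

The two objectives are due to Nowozin et al. (2016) and Tolstikhin et al. (2018). Liu and Chaudhuri (2018), Farnia and Tse (2018) and Birrell et al. (2022) study restricted $f$-GANs as infimal convolutions. The last of these papers also observes that the empirical objective is biased upwards. Husain et al. (2019) obtain their rates from Weed and Bach (2019).

The closest later results are upper bounds. Chen et al. (2023) prove the two-sample rate $n^{-1/d+o(1)}$ for Lipschitz-regularized $\alpha$-divergences with $\alpha>1$, and Chen et al. (2024) treat unbounded domains. The former remark that $0<\alpha<1$ can be handled similarly. Theorem 3 shows that the rate does not carry over when the Lipschitz constant is large. Birrell (2025) treats general $f$ and general discriminator classes, provided the discriminator range stays inside the domain of $f^\star$. For differentiable $f$ on the cube, that hypothesis reads $b>1$. We study $b<1$, where we know of no earlier two-sample rate beyond total variation.

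For the Wasserstein distance itself, Niles-Weed and Rigollet (2022) prove the minimax lower bound $(n\log n)^{-1/d}$. Theorem 1(iii) follows their plan of placing a hard discrete testing problem in the space and bounding transport dyadically. It uses Poissonization and moment matching as in Valiant and Valiant (2011) and Wu and Yang (2019). Our bound is larger than theirs by a power of $n$ for the standard divergences with finite slope, total variation excepted.

Several other tools are borrowed. Using the distance to the sample as a test function goes back to Dudley (1969), and Theorem 1(ii) is an argument of Assouad type. In Theorem 2, adaptation to the simpler support follows Hundrieser et al. (2024). The optimization over translations there is an optimized certainty equivalent. Lee et al. (2020) bound the uniform error of such quantities linearly in the Lipschitz constant of $\varphi$. That is too weak here, so we use variance-localized chaining.

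## 4 The Cost of Sampling the Generator

A discriminator with $J_{P,Q}(h)>-\infty$ satisfies $h\le b$ on the support of $Q$. The empirical objective enforces this only at the sample points. We also consider the version that enforces it everywhere, as the output activations of Nowozin et al. (2016) do.

**Definition 2 (Capped objective).** $V(P,Q)=\sup\{J_{P,Q}(h):h\in\mathcal H_c,\ h\le b\}$.

We have $V=\operatorname{GAN}$ whenever $Q$ has full support or $b\ge1$ (Lemma 1). The rate depends on how quickly $F'$ approaches the cap.

**Definition 3 (Slope deficit and rate).** For real $L,n\ge1$, let

$$u(L)=\big(\min\{b,1\}-F'(L)\big)_+,\qquad \varepsilon_n=\inf_{L\ge1}\big\{u(L)+(L/n)^{1/d}\big\}.$$

The function $u$ decreases to $0$, so $\varepsilon_n\to0$. Also $\varepsilon_n\ge n^{-1/d}$.

**Theorem 1 (Lower bounds).** *Let $\mathcal X=[0,1]^d$ with $d\ge3$, and suppose $0<b<1$. There is $\kappa=\kappa(d,f,\lambda)>0$ such that the following hold for all large $n$. Suprema are over all $P$ and all $Q\in\mathcal S$. Procedures may be randomized, know $P$ exactly, and see $n$ samples from $Q$.*

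*(i) For every $m$, $\ \sup\,\mathbb E\big[V(\hat P_m,\hat Q_n)-\operatorname{GAN}(P,Q)\big]\ge\kappa\varepsilon_n$.*

*(ii) Every procedure that outputs $\hat h\in\mathcal H_c$ has $\ \sup\,\mathbb E\big[\operatorname{GAN}(P,Q)-J_{P,Q}(\hat h)\big]\ge\kappa\varepsilon_n$.*

*(iii) Every estimator $\hat v$ has $\ \sup\,\mathbb E\,|\hat v-\operatorname{GAN}(P,Q)|\ge\kappa\varepsilon_{n\log n}$. The same bound holds for the worst-case expected excess objective of any rule that picks one of two distributions in $\mathcal S$ from $n$ samples of each.*

**Proof sketch (full proof in Section A.2).** Take a region with constant data mass and generator mass of order $1/L$. There the optimal discriminator sits at height $F'(L)$, which is $u(L)$ below the cap. About $n/L$ samples land in the region, leaving holes of radius $(L/n)^{1/d}$. If the generator really vanished in a hole, the discriminator could rise there by $\min\{u(L),(L/n)^{1/d}\}$ at no cost. The samples do not reveal which holes are real. ∎

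**Theorem 2 (Upper bound).** *Let $d>2$, and let $S\subseteq\mathcal X$ be closed with $N_\eta(S)\le A\eta^{-d}$ for $0<\eta\le1$. Suppose $P(S)=1$ or $Q(S)=1$. For all $f,\lambda,m,n$,*

$$\mathbb E\,|V(\hat P_m,\hat Q_n)-V(P,Q)|\le C\,(m^{-1/d}+\varepsilon_n),$$

*where $C$ depends only on $A$ and $d$. Given $S$ and which distribution it supports, one can construct $\hat h\in\mathcal H_c$ from the samples such that $\hat h\le b$ and $\mathbb E[V(P,Q)-J_{P,Q}(\hat h)]$ obeys the same bound.*

The proof is in Section A.3. If $b>1$, as for the KL divergence, then $u$ vanishes at a finite $L$ and we recover the rate $n^{-1/d}$. Below the threshold, the two theorems meet.

**Corollary 1.** *In the setting of Theorem 1, the minimax excess loss of a discriminator is $\Theta(\varepsilon_n)$. The minimax error for estimating the objective lies between $\kappa\varepsilon_n(\log n)^{-1/d}$ and $C\varepsilon_n$. If $u(L)\asymp L^{-1/\beta}$, then $\varepsilon_n\asymp n^{-1/(d+\beta)}$. Moreover, $\varepsilon_n=O(n^{-1/d})$ if and only if $f$ is affine on a half-line.*

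**Proof.** Apply Theorem 1, and Theorem 2 with $m=n$. Definition 3 gives $\varepsilon_{n\log n}\ge\varepsilon_n(\log n)^{-1/d}$. The power law follows by balancing the two terms. If $\varepsilon_n\le Cn^{-1/d}$ for all $n$, then nearly optimal values of $L$ are at most $(2C)^d$. Letting $n\to\infty$ gives $u((2C)^d)=0$, so $F'$ is eventually constant. The converse is immediate. ∎

| Divergence | $f(r)$ before normalization | $b/\lambda$ | $u(L)/\lambda$, $L>1$ | Rate when $b<1$ |
|---|---|---|---|---|
| Total variation | $\lvert r-1\rvert$ | $2$ | $0$ | $n^{-1/d}$ |
| Neyman $\chi^2$ | $(r-1)^2/r$ | $1$ | $L^{-2}$ | $n^{-1/(d+1/2)}$ |
| Original GAN | $r\log r-(r+1)\log\frac{r+1}2$ | $\log2$ | $\log(1+1/L)$ | $n^{-1/(d+1)}$ |
| Reverse KL | $-\log r$ | $1$ | $L^{-1}$ | $n^{-1/(d+1)}$ |
| Squared Hellinger | $(\sqrt r-1)^2$ | $1$ | $L^{-1/2}$ | $n^{-1/(d+2)}$ |
| $\alpha$-divergence, $0<\alpha<1$ | $\frac{r^\alpha-1}{\alpha(\alpha-1)}$ | $\frac1{1-\alpha}$ | $\frac{L^{\alpha-1}}{1-\alpha}$ | $n^{-1/(d+\frac1{1-\alpha})}$ |

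Since $\varepsilon_n\ge u(n)$, other choices of $f$ make the rate arbitrarily slow.

## 5 Generalization Bounds

The constant in (2) may depend on $P$ and $Q$, whereas the hard instances in Theorem 1 change with $n$. The extra dimensions also appear for a fixed pair.

**Theorem 3 (A smooth example).** *Let $d\ge1$, let $P$ be uniform on $[0,1]^d$, and let $Q$ have density proportional to $e^{-1/x_1}$. Let $f$ be the original GAN divergence, with $\beta=1$, or an $\alpha$-divergence with $0<\alpha<1$ and $\beta=1/(1-\alpha)$. For every sufficiently small $\lambda$ there is $\kappa>0$ such that:*

*(i) $\operatorname{GAN}(\hat P_n,\hat Q_n)-\operatorname{GAN}(P,Q)\ge\kappa/\log^2n$ with probability tending to one;*

*(ii) $\mathbb E\,V(\hat P_n,\hat Q_n)-\operatorname{GAN}(P,Q)\ge\kappa\,n^{-1/(d+\beta)}/\log^2n$ for all large $n$.*

The proof is in Section A.4. This $Q$ has full support and an invertible generator. By (i), the reverse of (2) holds at no polynomial rate. For $d\ge3$, capping restores a polynomial rate by Theorem 2, and (ii) shows that its exponent is exact for this pair.

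We now turn to the direction of (2) itself.

**Theorem 4 (The one-sided bound).**

*(i) Suppose $u(L)\le KL^{-1/2}$ for all $L\ge1$, where $K\ge1$. For all $P,Q$ on $\mathcal X$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{GAN}(P,Q)\le\operatorname{GAN}(\hat P_n,\hat Q_n)+CK\sqrt{\log(2/\delta)/n},$$

*where $C$ is an absolute constant.*

*(ii) Suppose $b<1$, $0<\gamma\le1/2$, and $L^\gamma u(L)$ is unbounded. There are $P,Q$ on $[0,1]$ and sample sizes $n_j\to\infty$ such that, for all large $j$,*

$$\Pr\Big[\operatorname{GAN}(P,Q)\ge\operatorname{GAN}(\hat P_{n_j},\hat Q_{n_j})+j\,n_j^{-\gamma}\Big]\ge\tfrac14.$$

The proof is in Section A.5. For $b<1$, a dimension-free bound of order $n^{-1/2}$ therefore holds exactly when $u(L)=O(L^{-1/2})$.

Part (i) removes both dimension terms from (2). It covers the first five rows of the table and every superlinear $f$, for all $\lambda$. By (1), it remains true with the empirical WAE objective on the right.

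For an $\alpha$-divergence with $1/2<\alpha<1$ and $\lambda<1-\alpha$, part (ii) applies with any $\gamma\in(1-\alpha,1/2)$. Take $G$ to be the identity and $P_Z=Q$. The values $s_X=s_G=1/\gamma>2$ are admissible on $[0,1]$, so (2) is false for these divergences.

## 6 Discussion and Conclusion

The special role of total variation in Husain et al. (2019) reflects a real obstruction. Among divergences with $0<b<1$, only the eventually affine ones keep the Wasserstein rate when the generator is sampled. For the others, regions that the generator rarely visits can carry most of the error. The remedy is to cap the discriminator and to draw more generator samples than data samples.

Our lower bounds concern access to $G$ through samples, with the Lipschitz constraint placed on $h$ as in (1). A constraint on the logits defines a different objective. We leave open the logarithmic gap for estimating the value, the sharp rate at $b=1$, and the minimax rates for $d\le2$.

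## A Appendix

### A.1 Properties of the capped objective

For $a\ge0$, let $V_a(P,Q)=\sup\{J_{P,Q}(h):h\in\mathcal H_c,\ h\le a\}$.

**Lemma 1.**

*(a) The suprema defining $\operatorname{GAN}$, $V$ and $V_a$ may be restricted to functions with $\inf h\le0\le\sup h$, and hence $|h|\le1$. All three objectives lie in $[0,1]$.*

*(b) $V=\operatorname{GAN}$ if $b\ge1$ or $Q$ has full support.*

*(c) If $L\ge1$ and $a=\min\{F'(L),1\}$, then $0\le V-V_a\le u(L)$. Consequently,*

$$|V(P,Q)-V(P,Q')|\le u(L)+L\,W(Q,Q').$$

**Proof.** Write $J_{P,Q}(h)=(P-Q)h+Q[h-\varphi(h)]$. The function $t-\varphi(t)$ is concave and has its maximum, $0$, at $t=0$. So raising a negative $h$ until $\sup h=0$, or lowering a positive $h$ until $\inf h=0$, cannot decrease $J$. Also $J(0)=0$ and $J\le W\le1$. This proves (a), and (b) for $b\ge1$. If $Q$ has full support and $J(h)>-\infty$, then $h\le b$ everywhere by continuity.

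For (c), if $h\le\min\{b,1\}$ then $h-u(L)\le a$. Since $\varphi$ is nondecreasing, $J(h-u(L))\ge J(h)-u(L)$. Finally, $\varphi(h)$ is $L$-Lipschitz when $h\in\mathcal H_c$ and $h\le a$. ∎

### A.2 Proof of Theorem 1

**Reduction to discrete distributions.** It suffices to prove the bounds for arbitrary $Q$, with $V$ in place of $\operatorname{GAN}$ and with $\hat h\le b$.

To see this, let $\Gamma(y,\cdot)$ be a Gaussian centred at $y$ and conditioned on the cube. Choose its variance so that the mean displacement is at most $\theta$ for every $y$. Then $Q\Gamma\in\mathcal S$, and samples from $Q$ can be converted into samples from $Q\Gamma$. By Lemma 1(c), smoothing changes $V(P,Q)$ and $\mathbb EV(\hat P_m,\hat Q_n)$ by at most $\inf_L\{u(L)+L\theta\}$. This tends to $0$ with $\theta$, which handles (i) and (iii).

For (ii), an output that exceeds $b$ somewhere has value $-\infty$ on $\mathcal S$, so we may assume $\hat h\le b$. Jensen's inequality gives $(Q\Gamma)\varphi(\hat h)\ge Q\varphi(\hat h-\theta)$. Hence $J_{P,Q}(\hat h-\theta)\ge J_{P,Q\Gamma}(\hat h)-\theta$. Now let $\theta\to0$.

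**The construction.** Put $\rho=(1-b)/2$. Since $F'$ is left-continuous and $F'(1)=0$, we can fix $w\in(0,1/2]$ with $F'(1-w)\ge-\rho$.

Let $t=n$ for parts (i) and (ii), and $t=n\log n$ for part (iii). Set

$$L=\max\{1,\ t(\varepsilon_t/2)^d\}.$$

Then $u(L)\ge\varepsilon_t/2$. If $L>1$, this follows from $\varepsilon_t\le u(L)+(L/t)^{1/d}$. If $L=1$, it holds for large $n$ because $u(1)=b>0$.

For a constant $R\ge4$, let $k$ be the power of two in $[R/\varepsilon_t,2R/\varepsilon_t)$. Divide $[0,\rho]^d$ into $N=k^d$ cubes of side $s=\rho/k$, with centres $y_1,\dots,y_N$. Then

$$\frac{\rho\,\varepsilon_t}{2R}\le s\le u(L),\qquad (R/2)^d\,\frac tL\le N\le(2R)^dt.\tag{6}$$

Let $y_0=(1,\dots,1)$ and $\tau=w/L$. For $U\in[0,\infty)^N$ with average $\bar U$, define

$$P=(1-w)\delta_{y_0}+\frac wN\sum_{i=1}^N\delta_{y_i},\qquad \mu_U=(1-\tau)\delta_{y_0}+\frac\tau N\sum_{i=1}^NU_i\delta_{y_i}.$$

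The mass of $\mu_U$ is $Z=1+\tau(\bar U-1)\ge1/2$. Put $Q_U=\mu_U/Z$. Let $z(U)$ be the fraction of zero coordinates of $U$, and let

$$\Delta(U)=\sup_{h\in\mathcal H_c,\ |h|\le1}\frac1N\sum_{i=1}^N(1-U_i)h(y_i).$$

Finally, put $a=F'(L)$, $r_0=(1-w)/(1-\tau)\in[1-w,1]$, $a_0=F'(r_0)\in[-\rho,0]$, and

$$v=(1-w)a_0+wa-(1-\tau)\varphi(a_0)-\tau\varphi(a).$$

**Lemma 2.** *For every $U$,*

$$ws\,z(U)-2|\bar U-1|\le V(P,Q_U)-v\le w\,\Delta(U)+2|\bar U-1|.$$

**Proof.** Extend the notation $J_{P,\mu}$ to finite measures $\mu$. We have $ZJ_{P,Q_U}(h)=J_{P,\mu_U}(h)+(Z-1)Ph$. By Lemma 1(a), $V(P,Q_U)$ is therefore within $2|Z-1|\le|\bar U-1|$ of the supremum of $J_{P,\mu_U}$ over $h\in\mathcal H_c$ with $-1\le h\le b$. Note also that $0\le\tau\varphi(a)\le wa\le1$.

For $I\subseteq\{1,\dots,N\}$, let $h_I$ equal $a_0$ at $y_0$, $a+s$ at $y_i$ for $i\in I$, and $a$ at the other grid points. By (6), $a+s\le b$. The grid points are $s$-separated and at distance at least $1-\rho=b+\rho$ from $y_0$. So $h_I$ extends to a $1$-Lipschitz function with values in $[-1,b]$. Taking $I=\{i:U_i=0\}$ gives

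$$J_{P,\mu_U}(h_I)=v+ws\,z(U)-\tau\varphi(a)(\bar U-1).$$

For the upper bound, apply (3) with $r=r_0$ at $y_0$ and with $r=L$ at the grid points. The terms in $h(y_0)$ cancel, leaving

$$J_{P,\mu_U}(h)\le v+\frac wN\sum_i(1-U_i)h(y_i)+(wa-\tau\varphi(a))(\bar U-1).\qquad∎$$

**Proof of (i).** Take $R=4$, so that $n\tau/N\le1/4$ by (6). Let $Q=Q_U$ with $U\equiv1$. Lemma 2 gives $V(P,Q)=v$. Let $I$ index the grid points missed by the generator sample. Then $h_I=h_\emptyset$ on that sample, and $\mathbb E|I|\ge N-n\tau$. Therefore

$$\mathbb E\,V(\hat P_m,\hat Q_n)\ge\mathbb E\,J_{\hat P_m,\hat Q_n}(h_I)=v+ws\,\mathbb E|I|/N\ge v+\tfrac34ws.$$

By (6), $ws$ is at least a constant times $\varepsilon_n$.

**Proof of (ii).** Keep $R=4$ and split the grid into pairs at distance $s$. Independently for each pair, let its two coordinates of $U$ be $(2,0)$ or $(0,2)$ with equal probability. Then $\bar U=1$, and $V(P,Q_U)\ge v+ws/2$ by Lemma 2.

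Let $\tilde U$ be the posterior mean of $U$ given the sample. It equals $U$ on pairs that contain a sample point, and $(1,1)$ on all other pairs. Each pair of the first kind contributes at most $s/N$ to $\Delta(\tilde U)$. Hence $\mathbb E\Delta(\tilde U)\le sn\tau/N\le s/4$. Since $J_{P,Q}$ is affine in $Q$,

$$\mathbb E\,J_{P,Q_U}(\hat h)=\mathbb E\,J_{P,Q_{\tilde U}}(\hat h)\le\mathbb E\,V(P,Q_{\tilde U})\le v+ws/4.$$

The average excess loss is thus at least $ws/4$.

For (iii) we need two priors with many equal moments, one close to a constant and the other often zero.

**Lemma 3.** *For each $\zeta>0$ there is $B$ with the following property. For every integer $D\ge1$ there are random variables $U^0,U^1\in[0,2BD^2]$ with mean $1$ and equal moments up to order $D$, such that*

$$\|U^0-1\|_{7/4}\le\zeta,\qquad\|U^1-1\|_{7/4}\le2,\qquad\Pr[U^1=0]\ge1/3.$$

**Proof.** Let $B\ge16$ and $p(x)=T_D(1-2x/(BD^2))$, where $T_D$ is the Chebyshev polynomial. Its zeros are $x_j=BD^2\sin^2(\theta_j/2)$, where $\theta_j=(2j-1)\pi/(2D)$ and $1\le j\le D$. They satisfy

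$$x_j\ge Bj^2/4\ge4,\qquad|p'(x_j)|=\frac{2}{BD\sin\theta_j}\ge(Bx_j)^{-1/2}.$$

Also $p(0)=1$, and $|p-1|\le4/B$ on $[0,2]$ because $|T_D'|\le D^2$ on $[-1,1]$.

Let $\Pi(x)=x(x-1)(x-2)p(x)$ and $\nu=\sum_{\Pi(x)=0}\delta_x/\Pi'(x)$. This signed measure is a divided difference of order $D+2$, so it annihilates polynomials of degree at most $D+1$. Its masses at $0,1,2$ are $1/2$, $-1/p(1)$ and $1/(2p(2))$. Its other masses satisfy

$$\sum_jx_j^{7/4}|\nu(\{x_j\})|\le3\sqrt B\sum_jx_j^{-3/4}=O(B^{-1/4}),$$

uniformly in $D$.

The negative and positive parts of $\nu$ therefore have a common mass and a common first moment, both tending to $1$ as $B\to\infty$. Normalize the parts to probability laws, and divide the resulting variables by their common mean. Call them $U^0$ and $U^1$ respectively. As $B\to\infty$, the three quantities in the statement tend to $0$, $1$ and $1/2$, uniformly in $D$. ∎

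**Proof of (iii).** Let $D=\lceil2\log n\rceil$. Under prior $\iota\in\{0,1\}$, the coordinates of $U$ are independent copies of $U^\iota$.

*The objectives are separated.* By (5), an average of $q$ copies of $U^\iota-1$ has expected absolute value at most $2\|U^\iota-1\|_{7/4}\,q^{-3/7}$. Since $3d/7>1$, we get $\mathbb E|\bar U-1|=O(k^{-3d/7})=o(s)$ under both priors.

Write $h(y_i)$ as a telescoping sum over the centres of the dyadic subcubes of $[0,\rho]^d$ that contain $y_i$. A cube of side $2^js$ holds $2^{jd}$ grid points, and its centre is within $2^js$ of its parent's centre. So under prior $0$,

$$\mathbb E\Delta(U)\le\mathbb E|\bar U-1|+2\zeta s\sum_{j\ge0}2^{j(1-3d/7)}\le12\zeta s+o(s).$$

Fix $\zeta=10^{-4}$. For large $n$, Lemma 2 and Markov's inequality give $V(P,Q_U)\le v+ws/8$ with probability at least $0.9$ under prior $0$. Under prior $1$, Lemma 2 and the law of large numbers give $V(P,Q_U)\ge v+ws/4$ with probability at least $0.9$.

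*The priors are indistinguishable.* Give the procedure a Poisson process of intensity $4n\mu_U$. Since $Z\ge1/2$, it has at least $n$ points with probability $1-o(1)$, uniformly in $U$. Given their number, the points in random order are i.i.d. from $Q_U$. So any $n$-sample procedure can be run on this process.

Under either prior the counts at the atoms are independent, and the count at $y_0$ has the same law. The count at $y_i$ is Poisson with random mean $X=4n\tau U_i/N$. By (6),

$$X\le\Lambda:=\frac{4BD^2}{(R/2)^d\log n}\le\frac D{15}$$

once $R$ is a large enough constant. Expand $e^{-X}X^i/i!$ in powers of $X$ and cancel the first $D$ moments. The $\ell^1$ distance between the two laws of one count is then at most

$$\sum_{j>D}\frac{(2\Lambda)^j}{j!}\le\sum_{j>D}\Big(\frac{2e\Lambda}j\Big)^j\le e^{-D}.$$

By (6), the laws of the whole process are within $Ne^{-D}=o(1)$ in total variation.

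*Conclusion.* Suppose an estimator had error below $ws/16$ with probability at least $0.9$ for every $U$. Thresholding it at $v+3ws/16$ would distinguish the priors with total error at most $0.4+o(1)$, which is impossible. So its worst-case expected error is at least $ws/160$.

For selection, draw one candidate from each prior and present them in random order. Any rule picks the candidate from prior $1$ with probability $1/2-o(1)$. With probability at least $0.8$, that candidate is worse by at least $ws/8$. Both claims now follow from (6). ∎

### A.3 Proof of Theorem 2

Choose $L$ to attain $\varepsilon_n$ within a factor of $2$, and put $a=\min\{F'(L),1\}$. By Lemma 1(c), we may work with $V_a$ at a cost of $u(L)$.

**The discriminator class.** For $h\in\mathcal H_c$ with values in $[-1,0]$, define

$$h^-(x)=\max\Big\{-1,\sup_{y\in S}[h(y)-c(x,y)]\Big\},\qquad h^+(x)=\min\Big\{0,\inf_{y\in S}[h(y)+c(x,y)]\Big\}.$$

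These are $1$-Lipschitz, and $h^-\le h\le h^+$ with equality on $S$. Let $\mathcal H$ consist of all $h^-$ if $P(S)=1$, and of all $h^+$ otherwise. Lemma 1(a) and the monotonicity of $\varphi$ give

$$V_a=\sup_{h\in\mathcal H}\ \max_{0\le t\le a}J(h+t),\tag{7}$$

both for $(P,Q)$ and for $(\hat P_m,\hat Q_n)$.

The class $\mathcal H$ has sup-norm $\eta$-nets of log-cardinality at most $C\eta^{-d}$, by the usual Kolmogorov–Tikhomirov encoding. Take $2^{-j}$-nets $S_j\subseteq S$ of size $O(2^{jd})$, and record $\lfloor2^jh(y)\rfloor$ for $y\in S_j$ and $j\le k$. Given the previous level, each record has at most seven possible values. Two functions of $\mathcal H$ with the same records differ by at most $3\cdot2^{-k}$ on $S$, and hence on $\mathcal X$.

Let $\eta=C_0(L/n)^{1/d}$, with $C_0\ge1$ large enough that some $\eta$-net $\mathcal H_\eta\subseteq\mathcal H$ has $\log|\mathcal H_\eta|\le n/(8L)$. If $\eta>1$, the theorem is trivial with $\hat h=0$, so assume $\eta\le1$.

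If $\|h'-h\|_\infty\le\eta$, then $J(h'+t-\eta)\ge J(h+t)-2\eta$. If moreover $t-\eta<0$, raising this shift to $0$ cannot decrease $J$, because $h'\le0$. So restricting (7) to $\mathcal H_\eta$ costs at most $2\eta$, for either pair of distributions.

For $h\in\mathcal H_\eta$, let $t_h$ and $\hat t_h$ be the smallest minimizers over $[0,a]$ of $Q\varphi(h+t)-t$ and $\hat Q_n\varphi(h+t)-t$ respectively.

**Lemma 4.** $\displaystyle\mathbb E\max_{h\in\mathcal H_\eta}\ \max_{t\in\{t_h,\hat t_h\}}|(\hat Q_n-Q)\varphi(h+t)|\le C\eta.$

**Proof.** Let

$$\mathcal G=\{0\}\cup\{h+t:\ h\in\mathcal H_\eta,\ 0\le t\le a,\ Q\varphi'(h+t)\le2\}.$$

If $g,g'\in\mathcal G$ and $\|g-g'\|_\infty\le r$, then $|\varphi(g)-\varphi(g')|\le r\max\{\varphi'(g),\varphi'(g')\}$. This increment is bounded by $Lr$, and its second moment under $Q$ is at most $4Lr^2$.

The class $\mathcal G$ has $2^{-j}$-nets, contained in $\mathcal G$, of log-cardinality at most $H_j=C(\min\{2^{jd},\eta^{-d}\}+j+1)$. Chain from $0$ and apply (4) at each level. Using $L/n\le\eta^d$ and $d>2$, we get

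$$\mathbb E\sup_{g\in\mathcal G}|(\hat Q_n-Q)\varphi(g)|\le C\sum_{j\ge0}2^{-j}\Big(\sqrt{\eta^dH_j}+\eta^dH_j\Big)\le C\eta.\tag{8}$$

We have $Q\varphi'(h+t_h)\le1$. This follows from minimality if $t_h>0$, and from $h\le0$ otherwise. So $h+t_h\in\mathcal G$.

For the empirical shifts, let $M=\max_{h\in\mathcal H_\eta}Q\varphi'(h+\hat t_h)$. Fix $h$ and $z\ge2$. By left-continuity there is a largest $t^\circ\in[0,a]$ with $Q\varphi'(h+t^\circ)\le z$.

Suppose $Q\varphi'(h+\hat t_h)>z$. Then $t^\circ<\hat t_h\le a$. The deterministic function $\xi=\varphi'_+(h+t^\circ)$ takes values in $[0,L]$ and has $Q\xi\ge z$, while minimality of $\hat t_h$ forces $\hat Q_n\xi\le1\le z/2$. By Chernoff's inequality, this has probability at most $e^{-nz/(8L)}$. A union bound gives $\Pr[M>z]\le e^{-nz/(16L)}$.

When $M\le2$, every $h+\hat t_h$ lies in $\mathcal G$. When $M>2$, we use $-1\le\varphi(x)\le\varphi'(x)$ on $[-1,a]$ and $\hat Q_n\varphi(h+\hat t_h)\le\hat t_h\le1$. They bound the deviation at $\hat t_h$ by $M+1$. Finally, the tail bound gives $\mathbb E[(M+1)\mathbf 1_{M>2}]\le40L/n\le40\eta$. ∎

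The chaining in (8), with the identity in place of $\varphi$ and $L=1$, also gives $\mathbb E\sup_{h\in\mathcal H}|(\hat P_m-P)h|\le Cm^{-1/d}$. Let $\Xi$ be the sum of this supremum and the maximum in Lemma 4.

The population and empirical versions of (7), restricted to $\mathcal H_\eta$, differ by at most $\Xi$. Let $\hat h=h+\hat t_h$ maximize the empirical one. Its population value is within $2\Xi$ of the restricted population optimum. Adding the errors $2\eta$ and $u(L)$ proves both claims. ∎

### A.4 Proof of Theorem 3

Let $q$ be the density of $Q$, and put $h=F'(1/q)=b-\omega$. Here $\omega=\lambda\log(1+q)$ for the original GAN and $\omega=bq^{1-\alpha}$ for the $\alpha$-divergence. In both cases $h$ is $\frac12$-Lipschitz for small $\lambda$. By (3), it attains $\operatorname{GAN}(P,Q)$.

With $r=1/q$, the function $\varphi(h)$ equals $\lambda\log\frac{1+r}2$ or $\lambda(r^\alpha-1)/\alpha$. Since $Qr=1$, it lies in $L^p(Q)$ for some $p\in(1,2]$.

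Let $Y$ be the set of generator samples, and define

$$h_1=h+\tfrac12c(\cdot,Y),\qquad h_2=\min\{h_1,b\}=h+\min\{\omega,\tfrac12c(\cdot,Y)\}.$$

Both lie in $\mathcal H_c$ and agree with $h$ on $Y$. Hence

$$J_{\hat P_n,\hat Q_n}(h_i)-\operatorname{GAN}(P,Q)=P(h_i-h)+(\hat P_n-P)h_i-(\hat Q_n-Q)\varphi(h).$$

The last two terms have mean zero, and by (5) they are $O(n^{1/p-1})$ in $L^1$.

(i) Put $t=1/(2\log n)$. Then $Q(x_1\le t)=O(n^{-2})$, so with probability tending to one, $Y$ misses this slab. In that case $P(h_1-h)\ge t^2/4$.

(ii) Let $s=\theta n^{-1/(d+\beta)}$ for a small constant $\theta$. The slab

$$\beta\log(1/s)-1\le1/x_1\le\beta\log(1/s)$$

has volume of order $1/\log^2n$. On its $s$-neighbourhood, $q\asymp s^\beta$ and $\omega\asymp s$. The $s$-ball around any point $x$ of the slab thus has $Q$-mass $O(s^{d+\beta})$, which is at most $1/(2n)$ for small $\theta$. So $c(x,Y)\ge s$ with probability at least $1/2$. Integrating over the slab shows that $\mathbb E\,P(h_2-h)$ is at least a constant times $s/\log^2n$. ∎

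### A.5 Proof of Theorem 4

**Part (i).** Let $b'=\min\{b,1\}$ and $L=n/\log(2/\delta)$. We may assume $L\ge1$, since the objectives lie in $[0,1]$. For $r\ge1$, the hypothesis gives $F'(r)\ge b'-K/\sqrt r$. Hence

$$\varphi'(t)\le r\quad\text{whenever}\quad t\le b'-K/\sqrt r.$$

It follows that for $0\le t<b'$,

$$\varphi(t)=\int_0^t\varphi'\le\int_0^\infty\min\{\varphi'(t),K^2/x^2\}\,dx=2K\sqrt{\varphi'(t)}.\tag{9}$$

Choose $h\in\mathcal H_c$ with $|h|\le1$ and $J_{P,Q}(h)\ge\operatorname{GAN}(P,Q)-K/\sqrt L$. Then $h\le b'$ on the support of $Q$. Let $g=h+t$, where $t$ is the largest number at most $-K/\sqrt L$ for which $Q\varphi'(h+t)\le1$.

Lowering $h$ by $K/\sqrt L$ costs at most that amount. Any further lowering happens while $Q\varphi'>1$, so it increases $J$. Therefore

$$J_{P,Q}(g)\ge\operatorname{GAN}(P,Q)-2K/\sqrt L,\qquad Q\varphi'(g)\le1,\qquad\varphi'(g)\le L\quad Q\text{-a.s.}$$

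Write $\varphi(g)=\varphi(\max\{g,0\})+\varphi(\min\{g,0\})$. The second term has oscillation at most $1$. By (9), the first lies in $[0,2K\sqrt L]$ and has second moment at most $4K^2$. Bernstein's inequality gives $(\hat Q_n-Q)\varphi(g)\le CK/\sqrt L$ with probability at least $1-\delta/2$. Hoeffding's inequality gives $(P-\hat P_n)g\le1/\sqrt L$ with the same probability. The claim follows from $\operatorname{GAN}(\hat P_n,\hat Q_n)\ge J_{\hat P_n,\hat Q_n}(g)$.

**Part (ii).** Let $\Phi(r)=\varphi(F'(r))$, which is nonnegative and nondecreasing for $r\ge1$. By (3), $\Phi(2r)\ge r\,(u(r)-u(2r))$. If $\Phi(r)$ were $O(r^{1-\gamma})$, summing over $r,2r,4r,\dots$ would give $u(r)=O(r^{-\gamma})$. So $r^{\gamma-1}\Phi(r)$ is unbounded.

Take $\rho$ and $w$ as in Section A.2. For $j\ge1$, place $P$-mass $w_j$ and $Q$-mass $\tau_j=w_j/L_j$ at $y_j=\rho2^{-j}$. Place the remaining masses at $y_0=1$. Set

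$$w_1=w/2,\qquad n_j=\lfloor1/(2\tau_j)\rfloor,\qquad w_{j+1}=\tfrac12\min\{w_j,1/n_j\}.$$

The increasing numbers $L_j\ge4$ will be chosen inductively, always with $u(L_j)\le\rho2^{-j-1}$.

The function $F'(dP/dQ)$ is $1$-Lipschitz on the atoms. For $1\le i<j$, its values at $y_i$ and $y_j$ differ by at most $u(L_i)\le|y_i-y_j|$. Its values at $y_0$ and $y_j$ differ by at most $b+\rho\le|y_0-y_j|$. So (3) gives $\operatorname{GAN}(P,Q)=D_F(P,Q)$.

Fix $j$ and let $n=n_j$. Obtain $P'$ from $P$ by moving the atoms $y_i$ with $i>j$ to $y_0$. Their total mass is at most $1/n$. The Fenchel–Young inequality gives

$$\operatorname{GAN}(\hat P_n,\hat Q_n)\le W(\hat P_n,P')+D_F(P',\hat Q_n).$$

On $[0,1]$ we have $\mathbb EW(\hat P_n,P)\le n^{-1/2}$. We compare $D_F(P',\hat Q_n)$ with $D_F(P,Q)$ atom by atom.

- *Later atoms.* Their total $Q$-mass is at most $1/(nL_j)$. With probability at least $1-1/L_j$ they receive no sample, and then they contribute $0$ to $D_F(P',\hat Q_n)$. Their contribution to $D_F(P,Q)$ is nonnegative.

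- *Earlier atoms.* The map $(p,q)\mapsto qF(p/q)$ is locally Lipschitz on $(0,\infty)^2$, and the population masses at $y_0$ lie in $[1/2,1]$. By Chebyshev's and Markov's inequalities, there is $C_j$, independent of $L_j,L_{j+1},\dots$, with the following property. If $n\ge C_j$, then with probability at least $0.99$, the changes at $y_0,\dots,y_{j-1}$ together with $W(\hat P_n,P')$ total at most $C_jn^{-1/2}$.

- *The atom $y_j$.* With probability tending to $e^{-1/2}/2>0.3$, it receives exactly one sample. Its empirical mass is then $1/n\in[2\tau_j,4\tau_j]$. The map $q\mapsto qF(w_j/q)$ has derivative $-\Phi(w_j/q)$ almost everywhere. So the contribution of $y_j$ falls by at least $g_j=\tau_j\Phi(L_j/2)$.

We have $n_j^\gamma g_j\asymp w_j^{1-\gamma}L_j^{\gamma-1}\Phi(L_j/2)$, which is unbounded in $L_j$. We can therefore choose $L_j$ so that $n_j\ge C_j$ and $n_j^\gamma g_j\ge C_j+j$. Since $u$ never vanishes, $L_j\to\infty$. For large $j$ the three events hold together with probability at least $1/4$, and then

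$$\operatorname{GAN}(P,Q)-\operatorname{GAN}(\hat P_{n_j},\hat Q_{n_j})\ge g_j-C_jn_j^{-1/2}\ge j\,n_j^{-\gamma}.\qquad∎$$
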